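# The Optimal Tradeoff between Facility Cost and Service Cost in Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every instance of metric uncapacitated facility location has a solution whose facility cost and service cost are *each* at most the optimum of the standard linear program. It follows that, for every $\gamma>0$, any fractional solution can be replaced by an integral one with at most $1+\gamma$ times its facility cost and at most $1+1/\gamma$ times its service cost. Charikar and Guha obtained the tradeoff $(1+\gamma,1+2/\gamma)$ in 1999 and showed that $(1+\gamma,1+1/\gamma)$ cannot be beaten against fractional solutions. Our result closes this gap for all $\gamma$. For unit demands we give a deterministic polynomial time algorithm that meets these bounds up to a factor $1+\epsilon$ in the facility cost. It combines a recent LP rounding theorem with a two-criteria local search, greedy augmentation under a budget, and a non-uniform scaling of facility costs.

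## 1 Introduction

A solution to the facility location problem pays for opening facilities and for serving clients. This paper determines how well the two costs can be bounded at the same time, relative to a fractional solution.

For the sum of the two costs the answer is known. The first constant factor was obtained by Shmoys, Tardos and Aardal [13]. Charikar and Guha [4] used cost scaling and greedy improvement to reach 1.728, and later work reached 1.61 [8], 1.5 [1] and 1.488 [10]. Recently OpenAI [12], building on the iterative rounding of Byrka *et al.* [2], gave a $(1+2/e+\epsilon)$-approximation for $k$-median. Hajiaghayi, Mahdian and Mirrokni [7] used that analysis to attain, for facility location, the hardness threshold $1.463\ldots$ of Guha and Khuller [6]. Neither constant can be lowered unless P = NP.

When one of the costs is subject to a budget, a bound on the sum is not enough. We say that a *tradeoff* $(a,b)$ is achievable if, for every fractional solution with facility cost $F_{SOL}$ and service cost $C_{SOL}$, a single integral solution has facility cost at most $aF_{SOL}$ and service cost at most $bC_{SOL}$. The filtering technique of Lin and Vitter [11] leads to $(1+\gamma,3+3/\gamma)$ [13]. The local search theorem of Charikar and Guha [4, Theorem 2.1] gives, up to factors $1+\epsilon$, a solution with

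$$F\le F_{SOL}+2C_{SOL},\qquad C\le F_{SOL}+C_{SOL}. \tag{1}$$

Scaling turns this into the tradeoff $(1+\gamma,1+2/\gamma)$. They also proved a lower bound of $(1+\gamma,1+1/\gamma)$ [4, Theorems 3.2 and 3.3].

The recent rounding results narrow this gap. If the rounding of [7, 12] is followed by greedy augmentation, the coefficient 2 in (1) drops to $1+2/e$, which gives approximately $(1+\gamma,1+1.736/\gamma)$. We know of no earlier result that meets the lower bound for any $\gamma$. Against *integral* solutions one can do better for small $\gamma$. For example, Byrka *et al.* [3] approximate knapsack median within 3.05 with a small budget violation. The lower bound of [4] rules out such guarantees against the standard LP.

### 1.1 Our Results

We replace the coefficient 2 in (1) by 1. Let $L$ be the optimum of the standard facility location LP, so that $L\le F_{SOL}+C_{SOL}$ for every fractional solution.

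**Theorem 1.1** *Every metric facility location instance has a solution with $F\le L$ and $C\le L$. For unit demands and rational $0<\epsilon\le1$, a solution with $F\le(1+\epsilon)L$ and $C\le L$ can be found deterministically in time polynomial in the input size and $1/\epsilon$.*

**Theorem 1.2** *For $a,b>1$, the tradeoff $(a,b)$ is achievable in metric facility location if and only if $1/a+1/b\le1$. In particular $(1+\gamma,1+1/\gamma)$ is achievable for every $\gamma>0$. For unit demands, given rational $\gamma,\epsilon,F_{SOL},C_{SOL}$, a solution meeting this tradeoff up to a factor $1+\epsilon$ in the facility cost can be found in time polynomial in the input size and $1/\epsilon$.*

The "only if" part is the lower bound of [4]. The matching upper bound is new. Unlike the local search algorithm of [4], our algorithm solves a linear program, and we make no claim of near-quadratic running time.

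The difficulty is that a single facility may cost nearly $L$. Opening it can take us from a solution with $C>L$ straight to one with $F>L$. We use three ideas to avoid this jump.

1. We show that, whenever $F>L$, some local search move satisfies two different cost inequalities at once. This limits the damage done by the move that brings $F$ below $L$ (Section 3).
2. We analyze greedy augmentation restricted to the facilities that fit in the remaining budget. Complementary slackness shows that these facilities can serve the clients fractionally at a cost *below* $L$, and this margin pays for the rounding (Section 4).
3. When the LP puts much of its mass on expensive facilities, we give those facilities a fixed discount before rounding (Section 5).

The moves, and the fractional matching used to average over them, are those of Charikar and Guha [4]. Greedy augmentation and cost scaling come from [4, 6]. Starting a local search from an LP-based solution was used by Cohen-Addad *et al.* [5]. Trying one extra element after each greedy prefix is a device from budgeted submodular maximization [9, 14]. Apart from LP duality and polynomial time linear programming, the only result we use without proof is the rounding theorem of [7, 12], stated below as Theorem 2.1.

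### 1.2 Problem Definition

We are given $N$ facilities, indexed by $i$ or $k$, and a set of clients, indexed by $j$. They lie in a metric space with distances $c_{ij}$ and may share locations. Facility $i$ costs $f_i\ge0$ to open. All data are rational. Clients have unit demands. The existence statements extend to rational demands by scaling and replicating clients.

A *solution* is a nonempty set $S$ of facilities. With $c_j(S)=\min_{i\in S}c_{ij}$, its facility cost and service cost are

$$F(S)=\sum_{i\in S}f_i,\qquad C(S)=\sum_j c_j(S).$$

A *fractional solution* is a feasible solution of the LP

$$\min\ \sum_i f_iy_i+\sum_{ij}c_{ij}x_{ij}\qquad\text{subject to}\qquad \sum_i x_{ij}=1\ \ \forall j,\qquad 0\le x_{ij}\le y_i\ \ \forall i,j.$$

We write $r^+=\max(r,0)$ and $S+i=S\cup\{i\}$.

## 2 The Linear Program and Rounding

We use the following result of Hajiaghayi, Mahdian and Mirrokni, which rests on the analysis of [12].

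**Theorem 2.1 ([7, Theorem 4.1])** *Given a metric instance, a rational fractional solution $(x,y)$ with $y\le1$, and arbitrary nonnegative rational opening costs $f'_i$, a deterministic polynomial time algorithm finds a solution $S$ with*

$$\sum_{i\in S}f'_i+C(S)\le\sum_i f'_iy_i+\Big(1+\frac2e\Big)\sum_{ij}c_{ij}x_{ij}.$$

*The fractional solution need not be optimal for the costs $f'$.*

We need only that $1+2/e<7/4$.

Fix an optimal solution $(x,y)$ of the LP with $y_i=\max_jx_{ij}\le1$, and delete all facilities with $y_i=0$. If $L=0$, Theorem 2.1 returns a solution of cost zero. Otherwise, scale all costs and distances so that $L=1$. Let $F^*$ and $C^*$ be the facility and service costs of $(x,y)$, so that

$$F^*+C^*=1.$$

These conventions hold through Section 5.

Let $\alpha$ be an optimal dual solution and put $\beta_{ij}=(\alpha_j-c_{ij})^+$. Strong duality and complementary slackness give

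$$\sum_j\alpha_j=1,\qquad f_i=\sum_j\beta_{ij},\qquad x_{ij}\beta_{ij}=y_i\beta_{ij},\qquad x_{ij}c_{ij}=x_{ij}(\alpha_j-\beta_{ij}). \tag{2}$$

In particular $\alpha_j\ge0$ for every client and $f_i\le1$ for every remaining facility.

**Definition 1** *A solution with costs $F,C$ is* good *if $F\le1+\epsilon$ and $C\le1$. It is* short *if $F\le1<C$. For a short solution we write*

$$B=1-F,\qquad u=C-1,\qquad \ell=F+C-1=F+u.$$

Thus $B$ is the unspent budget, $u>0$ is the service cost that must still be saved, and $\ell>F$ is the loss against the LP. Our aim is to find a good solution.

Let $\mathrm{sav}_i(S)=\sum_j(c_j(S)-c_{ij})^+$ be the service cost saved by adding $i$ to $S$. It does not increase as $S$ grows.

**Lemma 2.1** *If $S$ is short and $\ell\le f_i\le B$, then $S+i$ is good.*

**Proof:** For each client, $(c_j(S)-c_{ij})^+\ge\beta_{ij}-(\alpha_j-c_j(S))^+\ge\beta_{ij}-\sum_{k\in S}\beta_{kj}$. Summing and using (2) gives $\mathrm{sav}_i(S)\ge f_i-F\ge u$. So $C(S+i)\le1$, and $F(S+i)\le F+B=1$. □

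Call a facility *heavy* if it costs more than $4/7$. Put

$$Y=\sum_{i\text{ heavy}}y_i,\qquad \pi=1-Y.$$

Note that $\pi$ may be zero or negative.

## 3 Local Search with Two Criteria

In this section we reduce the facility cost of a solution that is over budget.

Let $S$ be a solution with costs $F,C$. Write $c_j=c_j(S)$, and let $\sigma(j)\in S$ be a facility nearest to $j$. Match each $k\in S$ to the unit of fractional opening nearest to it. That is, choose $0\le w_{ik}\le y_i$ with $\sum_iw_{ik}=1$, filling the facilities $i$ in order of distance from $k$. For every client $j$ with $\sigma(j)=k$ and every nondecreasing function $\psi$,

$$\sum_iw_{ik}\,\psi(c_{ik})\le\sum_ix_{ij}\,\psi(c_{ik})\le\sum_ix_{ij}\,\psi(c_j+c_{ij}). \tag{3}$$

The first inequality holds by the choice of $w$, and the second by the triangle inequality.

For a facility $i$ and $0<t\le y_i$, the *move* $(i,t)$ replaces $S$ by $(S\setminus R)+i$, where $R=\{k\in S:t\le w_{ik}\}$. There are at most $N(N+1)$ distinct moves. Let $\Delta F$ and $\Delta C$ be the changes in the two costs.

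For a function $g$ of the move, write $\int g=\sum_i\int_0^{y_i}g(i,t)\,dt$. Since $\sum_iy_i\le N$, if $\int g\le-\eta<0$ then some move has $g\le-\eta/N$.

The first two bounds in the next lemma follow the analysis in [4]. The third is the new one.

**Lemma 3.1** *For every solution $S$,*

$$\int\Delta F\le F^*-F,\qquad \int\Delta C\le C^*+C,\qquad \int\max\Big\{\frac{\Delta C}{2},\ \Delta C-C\Big\}\le C^*.$$

**Proof:** We have $\Delta F\le f_i-\sum_{k\in R}f_k$, and each $k\in S$ belongs to $R$ for a set of moves of total measure $\sum_iw_{ik}=1$. This gives the first bound.

Fix a move. Let $r_j=c_{i\sigma(j)}$ if $\sigma(j)\in R$, and $r_j=0$ otherwise. The service cost of $j$ changes by at most $r_j$, and also by at most $c_{ij}-c_j$. Hence

$$\Delta C\le\sum_jr_j-\mathrm{sav}_i(S).$$

By (3) with $\psi(r)=r$, we have $\int r_j\le c_j+\sum_ix_{ij}c_{ij}$. This gives the second bound.

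For the third, let $\psi_j(r)=\max\{r/2,\ r-c_j\}$. Since $\mathrm{sav}_i(S)\ge0$,

$$\max\Big\{\frac{\Delta C}{2},\ \Delta C-C\Big\}\le\sum_j\psi_j(r_j)-\frac12\,\mathrm{sav}_i(S).$$

The function $\psi_j$ is nondecreasing and $\psi_j(0)=0$. So (3) gives

$$\int\psi_j(r_j)\le\sum_ix_{ij}\,\psi_j(c_j+c_{ij})=\sum_ix_{ij}\Big(c_{ij}+\frac12(c_j-c_{ij})^+\Big).$$

Sum over $j$. The terms $x_{ij}c_{ij}$ add up to $C^*$. The remaining terms add up to at most $\frac12\sum_iy_i\,\mathrm{sav}_i(S)=\frac12\int\mathrm{sav}_i(S)$, which cancels. □

**Lemma 3.2** *Suppose $F(S)>1$ and $W=2(F(S)-1)+C(S)\le1$. In $O(N/\epsilon)$ moves we can find a solution that is either good, or short with $\ell\le2W$.*

**Proof:** While the current solution has $F>1+\epsilon$, apply a move minimizing

$$g=\Delta F+\max\{\Delta C/2,\ \Delta C-C\}.$$

By Lemma 3.1, $\int g\le1-F<-\epsilon$, so the chosen move has $g\le-\epsilon/N$. Thus $2(F-1)+C$ drops by at least $2\epsilon/N$ in each step. It is positive while $F>1$, which bounds the number of steps.

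If the final solution has $1<F\le1+\epsilon$, then $C\le W\le1$ and it is good. Otherwise it has $F\le1$, so it is good or short. Let $F_0>1$ and $C_0$ be the costs before the last move. That move has $\Delta F+\Delta C\le C_0$. So if the final solution is short,

$$\ell\le(F_0-1)+2C_0\le2\big(2(F_0-1)+C_0\big)\le2W.\qquad\Box$$

## 4 Greedy Augmentation under a Budget

We now start from a short solution $S$, with parameters $F,B,u,\ell$, and try to make it good by adding facilities.

### 4.1 The affordable facilities

Let $\mathcal A=\{i:f_i\le B\}$, and put

$$p=1-\sum_{i\notin\mathcal A}y_i,\qquad a=\sum_{i\in\mathcal A}y_if_i.$$

Every facility outside $\mathcal A$ costs more than $B$. So $a\le F^*-(1-p)B$, that is,

$$a\le pB+F-C^*. \tag{4}$$

Assume for the rest of this subsection that $p>0$. Client $j$ receives service $p_j=\sum_{i\in\mathcal A}x_{ij}\in[p,1]$ from $\mathcal A$, at average distance $D_j=\sum_{i\in\mathcal A}x_{ij}c_{ij}/p_j$. Define

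$$K=\frac ap,\qquad \mu=1-\sum_jD_j.$$

Opening each $i\in\mathcal A$ to the extent $y_i/p$ costs $K$, and it allows the clients to be served fractionally at cost $1-\mu$. The next lemma bounds the margin $\mu$ from below in two ways.

**Lemma 4.1** *We have $a\le\mu\le1$ and $K\le\mu+F(1-p)/p$. Moreover, every solution $T$ satisfies*

$$\sum_{i\in\mathcal A}\frac{y_i}{p}\,\mathrm{sav}_i(T)\ge C(T)-1+\mu. \tag{5}$$

**Proof:** Clearly $\mu\le1$. By (2),

$$\mu=\sum_j(\alpha_j-D_j)=\sum_j\frac1{p_j}\sum_{i\in\mathcal A}y_i\beta_{ij}\ge\sum_{i\in\mathcal A}y_if_i=a.$$

Next, $1-\mu=\sum_jD_j\le C^*/p$. With (4) this gives $K\le B+F/p-(1-\mu)=\mu+F(1-p)/p$.

Finally, $y_i/p\ge x_{ij}/p_j$. So client $j$ contributes at least $\sum_{i\in\mathcal A}(x_{ij}/p_j)(c_j(T)-c_{ij})=c_j(T)-D_j$ to the left side of (5). □

**The Augment Step:** If $a=0$, all facilities in $\mathcal A$ are free. Opening them gives service cost at most $\sum_jD_j\le1$, and we return this good solution.

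Otherwise $K,\mu>0$. Put $S_0=S$ and write $u_t=C(S_t)-1$.

1. While $u_{t-1}>0$, choose $i_t\in\mathcal A$ with positive saving and
$$\mathrm{sav}_{i_t}(S_{t-1})\ge\frac{f_{i_t}}{K}\,(u_{t-1}+\mu), \tag{6}$$
and set $S_t=S_{t-1}+i_t$.
2. Examine all the sets $S_t$ and $S_t+i$ with $i\in\mathcal A$. Return a good one if there is one. Otherwise the step *fails*.

A facility as in (6) exists by (5), since $\sum_{i\in\mathcal A}y_if_i/p=K$. The loop ends after at most $N$ iterations.

**Lemma 4.2** *If $p>0$ and the augment step fails, then*

$$pB<u+a\qquad\text{and}\qquad B<\ell+K\ln(1+u/\mu).$$

**Proof:** Let $S_r$ be the last set constructed, and put $z_t=f_{i_t}/K$. We have $C(S_r)\le1$ and $S_r$ is not good, so $K(z_1+\dots+z_r)>B$. For $1\le t<r$ we have $u_t>0$, and (6) gives

$$z_t\le1-\frac{u_t+\mu}{u_{t-1}+\mu}.$$

Hence, for these $t$,

$$z_t<1,\qquad z_t\le\frac{u_{t-1}-u_t}{\mu},\qquad z_t\le\ln\frac{u_{t-1}+\mu}{u_t+\mu}. \tag{7}$$

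The third bound shows that $z_1+\dots+z_{r-1}\le\ln(1+u/\mu)$. Also $f_{i_r}<\ell$, since otherwise $S+i_r$ would be good by Lemma 2.1. This proves the second inequality of the lemma.

For the first, let $s\in\{0,\dots,r-1\}$ be the largest index with $K(z_1+\dots+z_s+z_r)\le B$. It exists because $i_r\in\mathcal A$, and $s\le r-2$. The set $S_s+i_r$ has facility cost at most 1 and is not good. Therefore

$$u_s>\mathrm{sav}_{i_r}(S_s)\ge\mathrm{sav}_{i_r}(S_{r-1})\ge z_r\mu.$$

By the maximality of $s$ and by (7),

$$\frac BK<(z_1+\dots+z_s)+z_{s+1}+z_r<\frac{u-u_s}{\mu}+1+\frac{u_s}{\mu}\le\frac ua+1.$$

Multiplying by $a$ gives $pB<u+a$. □

### 4.2 When augmentation succeeds

We give two sufficient conditions. The first makes no assumption on the heavy facilities.

**Lemma 4.3** *If $S$ is short and $\ell\le C^*$, then $p>0$ and the augment step finds a good solution.*

**Proof:** By (4), $pB\ge a+C^*-F\ge a+u>0$. So $p>0$, and Lemma 4.2 excludes failure. □

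In what follows, $F\ln(\ell/F)$ is read as 0 when $F=0$. We will use the elementary bound $F\ln(\ell/F)\le\ell/e$.

**Lemma 4.4** *Suppose that $\pi>0$, and that $S$ is short with $F\le3/7$ and*

$$\ell+\frac F\pi\ln\frac\ell F\le B. \tag{8}$$

*Suppose also that either (i) $\ell\le1/2$, or (ii) $\pi\ge2/5$ and $\ell\le6B/11$. Then $p>0$ and the augment step finds a good solution.*

**Proof:** Since $B\ge4/7$, every facility outside $\mathcal A$ is heavy, and so $p\ge\pi>0$. We may assume $a>0$. Put $A=F(1-\pi)/\pi$. Lemma 4.1 gives $K\le\mu/\pi$ and $K\le\mu+A$. By Lemma 4.2, it suffices to show

$$K\ln(1+u/\mu)\le B-\ell.$$

If $\mu\le F$, this follows from $K\le\mu/\pi$ and (8), because $\mu\ln(1+u/\mu)$ increases with $\mu$.

Now let $F<\mu\le1$. It suffices to bound $\Gamma(\mu)$, where $\Gamma(v)=(v+A)\ln(1+u/v)$. Write

$$\Gamma(v)=\frac{u\,(v+A)}{\Lambda(v)},\qquad \Lambda(v)=\frac{u}{\ln(1+u/v)}=\int_0^1v^{1-t}(v+u)^t\,dt.$$

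The function $\Lambda$ is concave, being an average of weighted geometric means. So the sublevel sets of $\Gamma$ are intervals, and on any closed interval $\Gamma$ is largest at an endpoint. By (8),

$$\Gamma(F)=\frac F\pi\ln\frac\ell F\le B-\ell,$$

where for $F=0$ we take the limit. It remains to treat a right endpoint.

If $\ell\le1/2$, we let the right endpoint tend to infinity. The limit of $\Gamma$ is $u=\ell-F\le B-\ell$.

If $\ell>1/2$, then (ii) holds, and we use the endpoint 1. Here $F<1/12$ and $A\le3F/2$. Also $1+u=B+\ell\le\frac{17}{11}(1-F)$, so $\ln(1+u)\le0.44-F$. Therefore

$$\Gamma(1)\le(1+1.5F)(0.44-F)\le0.44-0.34F\le\tfrac5{11}(1-F)\le B-\ell.\qquad\Box$$

## 5 Scaling Costs

We obtain starting solutions by applying Theorem 2.1 to $(x,y)$ with modified opening costs. Throughout, $F$ denotes facility cost under the original costs $f_i$.

Let $h$ be the least cost of a heavy facility, if there is one. We scale uniformly when $\pi\ge4/9$ or $h\le5/8$. This includes the case of no heavy facilities, where $\pi=1$. In the remaining case we also discount the heavy facilities.

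### 5.1 Uniform scaling

**Lemma 5.1** *We can find a solution that is either good, or short with $\ell\le6B/11$.*

**Proof:** Apply Theorem 2.1 with $f'_i=1.3f_i$. Writing $\delta=F-1$ and using $F^*=1-C^*$, we get a solution with

$$1.3\,\delta+C\le0.45\,C^*. \tag{9}$$

While $\delta>\epsilon$ and $2\delta+C>C^*/2$, apply a move minimizing $1.3\,\Delta F+\Delta C$. In such a state, (9) implies $C^*<14\delta$. By Lemma 3.1 and (9),

$$\int(1.3\,\Delta F+\Delta C)\le-1.3(C^*+\delta)+C^*+C\le0.15\,C^*-2.6\,\delta<-\delta/2.$$

So each move lowers the left side of (9) by at least $\epsilon/(2N)$. Thus (9) is preserved, and the loop ends after $O(N/\epsilon)$ moves. There are three possible outcomes.

- If $\delta>\epsilon$, then $2\delta+C\le C^*/2$. Lemma 3.2 gives a good solution or a short one with $\ell\le C^*$. Lemma 4.3 makes the latter good.
- If $0<\delta\le\epsilon$, the solution is good by (9).
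- If $\delta\le0$, the solution is good or short. If it is short, (9) says that $\ell\le0.3B+0.45\,C^*$. When $\ell\le C^*$ we apply Lemma 4.3. Otherwise $\ell\le0.3B+0.45\,\ell$, which is $\ell\le6B/11$. □

**Lemma 5.2** *If $\pi\ge4/9$ or $h\le5/8$, we can find a good solution.*

**Proof:** By Lemma 5.1 we may start from a short solution with $\ell\le6B/11$. Since $F<\ell$, it has $F<6/17<3/8$.

If $h\le5/8$, then $\ell<4/7<h<B$, and Lemma 2.1 applies.

If $\pi\ge4/9$, then

$$\ell+\frac F\pi\ln\frac\ell F\le\Big(1+\frac9{4e}\Big)\ell\le\frac{11}6\,\ell\le B,$$

and Lemma 4.4(ii) applies. □

### 5.2 Discounting the heavy facilities

The discount is chosen small enough that the rounding never opens two heavy facilities. It is large enough that a rounded solution with no heavy facility has small loss.

**Lemma 5.3** *If $\pi<4/9$ and $h>5/8$, we can find a good solution.*

**Proof:** We have $Y>5/9$. Put

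$$g=2h-1>\frac14,\qquad z=\min\Big\{\frac{3Y}7,\ \frac{2g}3\Big\}.$$

Let $f'_i=\frac74(f_i-z)$ for heavy facilities and $f'_i=\frac74f_i$ for the others. These costs are nonnegative, because $h-2g/3=(2-h)/3>0$. Apply Theorem 2.1, and let $n$ be the number of heavy facilities it opens. Using $F^*+C^*=1$, we obtain

$$\tfrac74(F-1)+C\le\tfrac74(n-Y)\,z. \tag{10}$$

**Case $n\ge2$.** Since $h\le1$, we have $F-1\ge nh-1\ge(n-1)g$. On the other hand,

$$(n-Y)z<\Big(n-\frac12\Big)\frac{2g}3\le(n-1)g.$$

This contradicts (10), so the case does not occur.

**Case $n=1$.** The right side of (10) is $\frac74\pi z$. If $\pi\le0$ it is nonpositive. If $\pi>0$ it is at most $\frac34\pi Y\le\frac3{16}$.

Suppose $F\le1$. Since $F\ge h>5/8$, we get $C\le\frac74\cdot\frac38+\frac3{16}<1$, and the solution is good.

Suppose $F>1$. Then $\pi>0$, and

$$2(F-1)+C\le\tfrac87\Big(\tfrac74(F-1)+C\Big)\le\tfrac67\,\pi Y.$$

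Lemma 3.2 gives a good solution, or a short one whose parameters satisfy

$$F<\ell\le\tfrac{12}7\,\pi Y\le\tfrac37.$$

We verify (8) for this short solution. For fixed $\ell$, the concave function $F+(F/\pi)\ln(\ell/F)$ is largest at $F=\ell e^{-Y}$, where it equals $\ell e^{-Y}/\pi$. Hence

$$F+\ell+\frac F\pi\ln\frac\ell F\le\frac\ell\pi\,(\pi+e^{-Y})\le\frac{12}7\,\big(Y-Y^2+Ye^{-Y}\big).$$

The function $Ye^{-Y}$ is concave on $[0,1]$. Its tangent at $Y=0.6$ shows that $Ye^{-Y}\le0.2+0.22Y$ there. So the right side is at most $\frac{12}7(0.2+0.61^2)<1$. Thus (8) holds, and Lemma 4.4(i) applies.

**Case $n=0$.** By (10), $F\le1$. If the solution is not good, it is short, and (10) becomes

$$\ell+\tfrac34F\le\tfrac34-\tfrac74Yz. \tag{11}$$

Since $F<\ell$, this gives

$$F<\tfrac37-Yz. \tag{12}$$

*Sub-case $z=3Y/7$.* The right side of (11) is $\theta=\frac34(1-Y^2)=\frac34\pi(2-\pi)$. As $\ell>0$, we have $\pi>0$. As $\theta\le3/4$, we have $\ell\le\theta B$. Therefore

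$$\ell+\frac F\pi\ln\frac\ell F\le\Big(1+\frac1{e\pi}\Big)\theta B=\frac34(2-\pi)\Big(\pi+\frac1e\Big)B\le B.$$

The last step holds because the coefficient of $B$ increases on $0<\pi\le4/9$ and is less than $0.95$ at $\pi=4/9$. So (8) holds, and $F<3/7$ by (12).

If $\pi<2/5$, then $\ell\le\theta<12/25$, and Lemma 4.4(i) applies. If $\pi\ge2/5$, then $\theta<14/27<6/11$, and Lemma 4.4(ii) applies.

*Sub-case $z=2g/3<3Y/7$.* We add a heavy facility of cost $h$. By (11),

$$\ell\le\frac34-\frac76\,Yg<\frac34-\frac76\cdot\frac59\cdot\frac14<\frac58<h.$$

By (12) and $h=(1+g)/2$,

$$F+h<\frac{13}{14}+g\Big(\frac12-\frac{2Y}3\Big).$$

If the last term is positive, then $g<9Y/14$ bounds it by

$$\frac9{14}\,Y\Big(\frac12-\frac{2Y}3\Big)\le\frac9{14}\cdot\frac3{32}<\frac1{14}.$$

Hence $\ell<h<B$, and Lemma 2.1 applies. □

### 5.3 The full algorithm and its running time

**Proof of Theorem 1.1:** Solve the LP, normalize as in Section 2, and compute $\pi$ and $h$. Either Lemma 5.2 or Lemma 5.3 applies and produces a good solution. In the original units it has $F\le(1+\epsilon)L$ and $C\le L$.

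The algorithm solves one LP and calls Theorem 2.1 once. It then makes $O(N/\epsilon)$ moves, each chosen from at most $N(N+1)$ candidates. Finally it runs the augment step at most once, or adds a single facility. Logarithms and exponentials occur only in the analysis, and all numbers used by the algorithm are rationals of polynomial size.

For the existence statement, let $\epsilon\to0$. There are finitely many solutions, so one of them satisfies $F\le(1+\epsilon)L$ and $C\le L$ for arbitrarily small $\epsilon$. That solution has $F\le L$. □

## 6 The Tradeoff

One more uniform scaling, as in [4, Section 3], converts Theorem 1.1 into the tradeoff.

**Proof of Theorem 1.2, upper bound:** Fix $\gamma>0$ and a fractional solution $SOL$.

If $F_{SOL}=0$, open all free facilities. The service cost is then at most $C_{SOL}$. If $C_{SOL}=0$, then $SOL$ opens at least one unit of facilities at every client location. Opening a cheapest facility at each such location costs at most $F_{SOL}$.

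Otherwise, multiply all opening costs by $\lambda=C_{SOL}/(\gamma F_{SOL})$. The scaled instance has LP optimum at most $\lambda F_{SOL}+C_{SOL}$. Theorem 1.1 gives a solution whose costs in the original instance satisfy

$$F\le F_{SOL}+\frac{C_{SOL}}\lambda=(1+\gamma)F_{SOL},\qquad C\le\lambda F_{SOL}+C_{SOL}=\Big(1+\frac1\gamma\Big)C_{SOL}.$$

The algorithmic version loses a factor $1+\epsilon$ in the first inequality only.

Finally, if $1/a+1/b\le1$, take $\gamma=a-1$. Then $1+1/\gamma\le b$. □

The budgeted problems follow by applying the theorem to an optimal solution of the budgeted LP.

**Corollary 6.1** *Consider a metric instance with unit demands. Let $C_Q$ be the least service cost of a fractional solution with facility cost at most $Q$, assuming that one exists. For rational $\gamma,\epsilon>0$, a solution with facility cost at most $(1+\epsilon)(1+\gamma)Q$ and service cost at most $(1+1/\gamma)C_Q$ can be found in time polynomial in the input size and $1/\epsilon$.*

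### 6.1 The matching lower bound

For completeness we recall the example of Charikar and Guha [4, Theorem 3.3]. There is one client, a facility of cost 1 at its location, and a free facility at distance 1. Every integral solution has $F=1$ or $C=1$.

Suppose $a,b>1$ and $1/a+1/b>1$, and choose $t$ with $1-1/b<t<1/a$. Serve the client to the extent $t$ from the first facility and $1-t$ from the second. Then $aF_{SOL}=at<1$ and $bC_{SOL}=b(1-t)<1$. So $(a,b)$ is not achievable, which completes the proof of Theorem 1.2. □
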